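\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DJZ}{D_{\rm JZ}}
\newcommand{\DT}{D_{\rm T}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Globally Optimal Attacks and Tight Guarantees for Fixed-Alphabet
Distributed Detection over Blockchain-aided Internet of Things}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary distributed detection over a blockchain-aided Internet of Things is studied when each of $N$ devices is hacked with probability $\alpha\in(0,1)$ and a double-spending attack may rewrite part of a chain of $L$ blocks. The worst-case Kullback-Leibler divergence is the value of a nonconvex problem. Jiang and Zhang bounded it from below by a convex relaxation with exponentially many variables and an implicitly described solution. We tighten that relaxation and show that the new value is $NR$, up to an additive term bounded in terms of the double-spending success probability alone. The rate $R$ is given by scalar water-filling. Whenever $R>0$, the earlier relaxation loses an amount linear in $N$ for large $N$, and it can tend to zero while the true minimum grows linearly. We then treat the nonconvex problem itself. For every fixed alphabet size and rational input, we compute its global minimum and an optimal attack, to within $2^{-B}$ in value, in time polynomial in $N$, $L$, $B$, and the input length. In addition, one of two explicit attacks is optimal up to an additive constant and a per-device error that decays exponentially in $L$ when the other parameters are fixed.
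\end{abstract}

\section{Introduction}
Internet of Things (IoT) networks are often used to decide between two hypotheses from the reports of many inexpensive devices. In a blockchain-aided IoT (BIoT), the reports are signed and stored in a shared chain of blocks, so that all decision makers work with the same data.

This design leaves two weaknesses. A hacked device can sign false reports, and a double-spending attack (DSA) can replace the reports that the device stored before it was hacked. Jiang and Zhang \cite{JZ} modeled an attacker who uses both. They measured performance by the smallest Kullback-Leibler divergence (KLD) that the attacker can produce between the two hypotheses, which we denote by $D^*$.

Since this minimization is nonconvex, they passed to a convex relaxation with value $\DJZ\le D^*$. Their main theorem \cite[Theorem 1]{JZ} describes the relaxed optimum by coupled capped water-filling equations. With $N$ devices, $L$ blocks, and an alphabet of size $K$, there are on the order of $2^NK^{NL}$ such equations, and no bound on $D^*-\DJZ$ is given. In this paper, we replace these equations by a formula for a stronger relaxation, and we compute $D^*$ itself for every fixed $K$.

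\subsection{Summary of Results and Main Contributions}
We use the model of \cite{JZ} with hacking probability $0<\alpha<1$. Let $P_s>0$ be the probability that the DSA succeeds, and let $h$ be the binary entropy. The case $P_s=0$ reduces to $P_s=1$, as explained in Section~\ref{sec:model}.

First, we add linear constraints to the relaxation of \cite{JZ}. The resulting value $\DT$ satisfies $\DJZ\le\DT\le D^*$, and it is the exact worst case when hacked devices may collude and read all honest data. Theorem~\ref{th:closed} shows that
\[
NR-h(P_s)\le \DT\le NR+\ln(1/P_s),
\]
where $R$ comes from four scalar equations that are solved one at a time and do not involve $N$. Under explicit nondegeneracy conditions, the additive term is also identified, up to an error exponentially small in $N$.

Second, Theorem~\ref{th:loss} shows that the improvement is linear in $N$, for large $N$, whenever $R>0$. It also gives a condition under which $\DJZ\to0$, and this condition is compatible with $R>0$.

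Third, we solve the nonconvex problem. Theorem~\ref{th:explicit} gives an exact minimizer for small $\alpha$ when the extreme likelihood ratios are attained at unique symbols. It also gives a formula for $D^*/N$ that becomes exact as $N$ and $L$ grow. Theorem~\ref{th:alg} gives a polynomial-time algorithm which, for fixed $K$ and rational input, returns a guarantee within $2^{-B}$ of $D^*$. No valid guarantee can exceed this output by more than $2^{-B}$. The degree of the polynomial running time depends on $K$.

\subsection{Related Work}
The probability $P_s$ is calculated in \cite{JZ2}, and the relaxation approach of \cite{JZ} is carried over to estimation in \cite{VJZ}. We know of no later work that sharpens the detection guarantee of \cite{JZ}.

Clipped likelihood ratios and least favorable pairs are due to Huber \cite{Huber}; see also \cite{HS}. Marano, Matta, and Tong \cite{MMT} found the water-filling attack for Byzantine sensors without a blockchain. They also showed that a minority of Byzantine sensors with long records does asymptotically best by imitating the opposite hypothesis. Attackers who see all data but control only random positions are studied in \cite{MSP}. We build on these ideas, and for $P_s=1$ our formula is essentially that of \cite{Huber,MMT}. For $0<P_s<1$, the outcome of the DSA makes the devices dependent and protects part of each hacked record only some of the time. Those works do not cover this situation, which leads here to a nested clipping rule.

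Bounding the KLD of mixtures through their components is a familiar device \cite{NS}. Recent algorithms approximate the total variation distance between two given mixtures of product distributions, in time polynomial in the inverse accuracy for a fixed number of components \cite{FFYZ,Fu}. Our task is to minimize a KLD over a family of such mixtures. We do so with classical tools from polynomial approximation \cite{Tref} and real algebraic geometry \cite{Ren}.

Section~\ref{sec:model} sets out the models, and Section~\ref{sec:main} states the results. Section~\ref{sec:num} evaluates them on examples, and Section~\ref{sec:con} concludes. The theorems are proved in the appendices.

\section{Blockchain-aided IoT Network and Adversary Models}\label{sec:model}
\subsection{Detection Network Model}
Each of $N$ devices produces $L$ symbols from an alphabet $\cK$ of size $K\ge2$. All symbols are independent and identically distributed (i.i.d.), with probability mass function (PMF) $q$ under $\cH_0$ and $p$ under $\cH_1$. Block $l$ stores the $l$-th symbol of every device. The decision is based on the array $U\in\cK^{N\times L}$ held in the longest branch. Its $j$-th row $r_j$ is called the record of device $j$.

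For any string $z$, we write $p(z)$ and $q(z)$ for its product probabilities, and set $\ell(z)=q(z)/p(z)$. Empty products equal one. Logarithms are natural, $[t]^+=\max\{t,0\}$, and $\Delta=D(q\|p)$.

\subsection{Adversary Model}
Each device is malicious with probability $\alpha$, independently of the others and of the measurements. The hacking is completed after $L_0$ blocks, and the DSA tries to rewrite the chain from block $L_A$ onward. It succeeds (outcome $i=1$) with probability $P_s$ and otherwise fails (outcome $i=2$), independently of the devices. Put
\[
c_1=a=\max\{L_A,1\}-1,\qquad c_2=b=L_0,\qquad w_1=P_s,\qquad w_2=1-P_s .
\]
Under outcome $i$, the symbols of malicious devices after position $c_i$ are \emph{falsifiable}. All other symbols are \emph{protected}. In \cite{JZ}, the falsifiable symbols are replaced by i.i.d.\ draws from a PMF $x$ under $\cH_1$ and from a PMF $y$ under $\cH_0$.

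\begin{assumption}\label{as}
The PMFs $p$ and $q$ are positive and distinct, $0<\alpha<1$, $0\le a\le b<L$, and $0<P_s\le1$.
\end{assumption}
Assumption~\ref{as} is in force throughout. The case $P_s=0$ is covered by setting $a=b$ and $P_s=1$. We write
\[
m=b-a,\qquad n=L-b,\qquad \beta=\alpha/(1-\alpha).
\]
A record is split as $r=(o,u,v)$ into strings of lengths $a$, $m$, and $n$, and we put $z=(u,v)$.

\section{Optimal Attacking Strategy and Tight Performance Guarantees}\label{sec:main}
Given outcome $i$, the records are i.i.d. Their PMFs under $\cH_1$ and $\cH_0$ are
\[
F_i^x(r)=(1-\alpha)p(r)+\alpha\,p(r_{\le c_i})\,x(r_{>c_i}),\qquad
G_i^y(r)=(1-\alpha)q(r)+\alpha\,q(r_{\le c_i})\,y(r_{>c_i}).
\]
With $P^x=\sum_iw_i(F_i^x)^{\otimes N}$ and $Q^y=\sum_iw_i(G_i^y)^{\otimes N}$, the nonconvex problem of \cite{JZ} is
\begin{equation}\label{orig}
D^*=\min_{x,y}D_0(x,y),\qquad D_0(x,y)=\sum_UQ^y(U)\ln\frac{Q^y(U)}{P^x(U)} .
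\end{equation}

Let $\omega=(i,\cA)$ specify the outcome and the set of malicious devices. Its probability is $\pi_\omega=w_i\alpha^{|\cA|}(1-\alpha)^{N-|\cA|}$. Let $U_\omega$ be the protected part of $U$, and consider
\begin{equation}\label{PQ}
P(U)=\sum_\omega\pi_\omega\,p(U_\omega)X_\omega(U),\qquad
Q(U)=\sum_\omega\pi_\omega\,q(U_\omega)Y_\omega(U).
\end{equation}
In this notation, the guarantee $\DJZ$ of \cite{JZ} is the minimum of $D(Q\|P)$ subject to
\begin{equation}\label{JZcon}
0\le X_\omega,Y_\omega\le1,\qquad
\sum_Up(U_\omega)X_\omega(U)=\sum_Uq(U_\omega)Y_\omega(U)=1\quad\text{for all }\omega .
\end{equation}
These constraints let the attacker change the distribution of the protected symbols. We rule this out by requiring, for all $\omega$ and every value $t$ of $U_\omega$,
\begin{equation}\label{Tcon}
X_\omega,Y_\omega\ge0,\qquad
\sum_{U:\,U_\omega=t}X_\omega(U)=\sum_{U:\,U_\omega=t}Y_\omega(U)=1 .
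\end{equation}
A solution of \eqref{Tcon} is called a \emph{general attack}. It chooses all falsifiable symbols jointly, with knowledge of $\omega$ and $U_\omega$. Let $\DT$ be the minimum of $D(Q\|P)$ over general attacks.

\begin{lemma}\label{lem}
The problem defining $\DT$ is convex, and $\DJZ\le\DT\le D^*$.
\end{lemma}
\begin{IEEEproof}
The KLD is jointly convex, and \eqref{PQ} and \eqref{Tcon} are linear. Every i.i.d.\ attack satisfies \eqref{Tcon}, and \eqref{Tcon} implies \eqref{JZcon}.
\end{IEEEproof}

We now construct the rate $R$. For $z=(u,v)$, let
\[
g_1(z)=\max\{\ell(z),\tau_1\},\qquad g_2(z)=\ell(u)\max\{\ell(v),\tau_2\}.
\]
For each $i$, determine first $\tau_i>0$ and then $T_i>0$ from
\begin{equation}\label{levels}
\sum_zp(z)g_i(z)=1+\beta,\qquad \sum_zp(z)\max\{1,g_i(z)/T_i\}=1+\beta .
\end{equation}
As a function of $\tau_i$ or of $1/T_i$, each left side is continuous, piecewise linear, and unbounded. It equals one near zero and increases strictly once it exceeds one. Hence the solutions exist and are unique. Define the PMFs
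\[
G_i^*=(1-\alpha)\,p\,g_i,\qquad F_i^*=(1-\alpha)\,p\max\{1,g_i/T_i\},
\]
whose ratio is $\lambda_i=G_i^*/F_i^*=\min\{g_i,T_i\}$. Finally, let
\begin{equation}\label{rate}
R_i=\sum_zG_i^*(z)\ln\lambda_i(z),\qquad R=a\Delta+w_1R_1+w_2R_2 .
\end{equation}
Grouping strings by their symbol counts leaves at most $(L+1)^{2K}$ terms in each sum.

\begin{theorem}\label{th:closed}
(i) For every $N$,
\[
NR-h(P_s)\le\DT\le NR+\ln(1/P_s).
\]
In particular, $D^*\ge NR-\ln2$.

(ii) Suppose that $a<b$, $P_s<1$, and $\beta<\sum_z[p(z)-q(z)]^+$. Then there is $\kappa>0$ such that, as $N\to\infty$ with the other parameters fixed,
\[
\DT=NR+(1-P_s)\ln\frac{1-P_s}{P_s}+O(e^{-\kappa N}).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:closed}.
\end{IEEEproof}

The next theorem compares this guarantee with that of \cite{JZ}.

\begin{theorem}\label{th:loss}
Let $N\to\infty$ with the other parameters fixed.

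(i) If $R>0$, then $\limsup \DJZ/N<R$.

(ii) If some PMF $\rho$ on $\cK$ satisfies
\begin{equation}\label{collapse}
(L-\alpha n)\max\{D(\rho\|p),D(\rho\|q)\}<\alpha n\ln K,
\end{equation}
then $\DJZ\to0$ exponentially fast.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:loss}.
\end{IEEEproof}

Since $R\ge a\Delta$, part (i) applies whenever at least one block lies beyond the reach of the DSA. For small $N$, we do not claim that the explicit bound $NR-h(P_s)$ exceeds $\DJZ$. That range is covered by Theorem~\ref{th:alg}.

We turn to the nonconvex problem \eqref{orig}. Let $\gamma=\sum_{k\in\cK}[q(k)-p(k)]^+$ and
\begin{equation}\label{J}
J=a\Delta+\min\Big\{\ln\frac1\alpha,\ (1-2\alpha)\ln\frac{1-\alpha}{\alpha}+(1-P_s)\alpha m\Delta\Big\}.
\end{equation}

\begin{theorem}\label{th:explicit}
(i) Suppose that $\ell$ has a unique maximizer $k_+$ and a unique minimizer $k_-$ on $\cK$, and that
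\begin{equation}\label{small}
\Big(1+\frac{\beta}{p(k_+)^{L-a}}\Big)\Big(1+\frac{\beta}{q(k_-)^{L-a}}\Big)
\le\min\Big\{\min_{k\ne k_+}\frac{\ell(k_+)}{\ell(k)},\ \min_{k\ne k_-}\frac{\ell(k)}{\ell(k_-)}\Big\}.
\end{equation}
Then, for every $N$, the point masses $x$ at $k_+$ and $y$ at $k_-$ solve \eqref{orig}, and $D^*=\DT$.

(ii) Let $y^\circ=q$ if the first entry attains the minimum in \eqref{J}, and let $y^\circ=p$ otherwise. There is a constant $C$, depending only on $p$, $q$, $\alpha$, and $m$, such that for all $N$ and $n$,
\[
N\big(J-Cne^{-n\gamma^2/50}\big)-h(P_s)\le D^*\le D_0(q,y^\circ)\le NJ+\ln(1/P_s).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:explicit}.
\end{IEEEproof}

Thus, in a large network with a long chain, it is asymptotically optimal for malicious devices to imitate $\cH_0$ under $\cH_1$. Under $\cH_0$ they either imitate $\cH_1$ or behave honestly. Honest behavior is the better choice when $(1-P_s)m\Delta$ is large, even if $\alpha<1/2$. The hypothesis-reversing attack of \cite{MMT} can therefore be strictly suboptimal in a BIoT.

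Algorithm~\ref{alg} handles all values of $N$, $L$, $\alpha$, and $P_s$ in Assumption~\ref{as}. It rests on two facts. The function $D_0$ can be evaluated accurately without listing the arrays $U$, and it is close to a polynomial on each of polynomially many boxes.

\begin{algorithm}
\caption{Global minimization of $D_0$}\label{alg}
\begin{algorithmic}[1]
\State Set $\epsilon=2^{-B}$ and $\delta=2^{-2K-2}/(NL)$. Choose $\sigma$ and $d$ as in Appendix~\ref{ap:alg}. Let $\Sigma$ be the set of pairs of PMFs with all entries at least $\sigma$.
\State Cover $\Sigma$ by the boxes in $\mathbb{R}^{2K}$ whose sides are intervals $[(1-\delta)c,(1+\delta)c]$, where $c=(1+\delta)^{-j}\ge\sigma/2$ and $j\ge0$ is an integer.
\State On each box, evaluate $D_0$ on the equispaced grid of $(d+1)^{2K}$ points by Claim~\ref{cl:eval}, and form the interpolating polynomial.
\State Let $\mu$ be the least value taken by these polynomials on their boxes within $\Sigma$. Find $\hat\mu$ with $\hat\mu\le\mu\le\hat\mu+\epsilon/8$ by bisection.
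\State Find rational PMFs $(\hat x,\hat y)$ within $K\sigma$, in each coordinate, of a point of $\Sigma$ at which the polynomial of a box containing it is at most $\hat\mu+\epsilon/8$.
\State \textbf{Output:} $\hat D=\hat\mu-\epsilon/4$ and $(\hat x,\hat y)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Fix $K$. For rational $p,q,\alpha,P_s$ and any integer $B\ge1$, the output of Algorithm~\ref{alg} satisfies
\[
\hat D\le D^*\le D_0(\hat x,\hat y)\le\hat D+2^{-B}.
\]
The algorithm is deterministic. Its number of bit operations is polynomial in $N$, $L$, $B$, and the bit length of the input.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:alg}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
The numbers below are evaluations of \eqref{rate} and \eqref{J}. Algorithm~\ref{alg} has not been implemented.

We first take the parameters $p=(0.1,0.9)$, $q=(0.9,0.1)$, $L=4$, $L_0=L_A=3$, and $P_s=0.0118$ from \cite{JZ}. With $N=4$, the relaxation \eqref{JZcon} already has about $3.9$ million variables. Each sum in \eqref{levels} has four terms for any $N$, and we obtain the following values.
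\begin{center}
\begin{tabular}{c|cccc}
$\alpha$ & $R_1$ & $R_2$ & $R$ & $J$\\ \hline
0.05 & 1.817 & 1.967 & 5.481 & 6.252\\
0.20 & 0.500 & 0.963 & 4.473 & 4.695\\
0.40 & 0.014 & 0.496 & 4.005 & 4.291\\
0.60 & 0 & 0.203 & 3.716 & 4.026
\end{tabular}
\end{center}
In every row, $NR-0.065\le D^*\le NJ+4.44$. Condition \eqref{small} holds for $\alpha\le2/27$. In the first row, therefore, $D^*=\DT$, and $D^*-NR$ converges to about $4.376$.

Next, change the PMFs to $p=(0.4,0.6)$ and $q=(0.6,0.4)$. With $\rho$ uniform, \eqref{collapse} holds for $\alpha\ge0.115$, so $\DJZ\to0$ as the network grows. At $\alpha=0.2$, Theorem~\ref{th:closed} instead guarantees $D^*\ge0.18N-0.065$.

\section{Conclusion}\label{sec:con}
For hacking probabilities in $(0,1)$, we have tightened the convex relaxation for detection over a BIoT and determined its value up to an additive term controlled by $P_s$. Its growth rate in $N$, when positive, strictly exceeds that of the earlier guarantee. For each fixed alphabet size, the original nonconvex problem can be solved to any precision in polynomial time. Whether the time can also be made polynomial in $K$ is left open.

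\appendices
\section{Proof of Theorem \ref{th:closed}}\label{ap:closed}
Two standard inequalities are used in this and the following appendices. For every positive function $V$,
\begin{equation}\label{DV}
D(Q\|P)\ge\E_Q\ln V-\ln\E_PV,
\end{equation}
with equality only if $Q=VP/\E_PV$. Indeed, the difference between the two sides is $D(Q\|VP/\E_PV)$. Also, if $Q=\sum_iw_iQ_i$ and $P\ge w_1\sum_iw_i\tilde P_i$ for PMFs $Q_i$ and $\tilde P_i$, then joint convexity gives
\begin{equation}\label{mix}
D(Q\|P)\le\ln(1/w_1)+\sum_iw_iD(Q_i\|\tilde P_i).
\end{equation}

Let $\cF_1$ be the set of PMFs $(1-\alpha)p(z)+\alpha X(z)$, and let $\cF_2\subseteq\cF_1$ be the set of PMFs $(1-\alpha)p(z)+\alpha p(u)X(v|u)$. Here $X$ is an arbitrary PMF or conditional PMF. Define $\cG_1$ and $\cG_2$ in the same way with $q$. These are compact convex sets of positive PMFs.

\begin{claim}\label{cl:tensor}
For a positive function $\lambda$ of $z$, put $\Lambda(U)=\prod_j\ell(o_j)\lambda(z_j)$. Under any general attack,
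\[
\E[\Lambda\mid\cH_1,i]\le\Big(\max_{F\in\cF_i}\E_F\lambda\Big)^N .
\]
Given $\cH_0$ and outcome $i$, we have $\ln\Lambda\ge S$, where $S$ is a sum of $N$ i.i.d.\ bounded terms with mean $a\Delta+\min_{G\in\cG_i}\E_G\ln\lambda$. The $j$-th term depends only on the status (honest or malicious) and the protected symbols of device $j$.
\end{claim}
\begin{IEEEproof}
Replace the falsifiable symbols of each device by those that maximize $\lambda$, given its protected symbols. This cannot decrease $\Lambda$. The new factors depend only on the status and protected symbols of their devices, so they are i.i.d. The new $z_j$ has a PMF that maximizes $\E_F\lambda$ over $\cF_i$. It is independent of $o_j$, and $\E_p\ell(o_j)=1$. This proves the first assertion. For the second, minimize instead and use $\E_q\ln\ell(o_j)=a\Delta$.
\end{IEEEproof}

The measure $F_i^*-(1-\alpha)p$ is nonnegative and is supported where $\lambda_i$ takes its maximum $T_i$. The measure $G_1^*-(1-\alpha)q$ is nonnegative and is supported where $g_1$, and hence $\lambda_1$, is minimal. Finally,
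\[
G_2^*(z)-(1-\alpha)q(z)=(1-\alpha)q(u)[\tau_2p(v)-q(v)]^+
\]
is supported, for each $u$, where $\lambda_2(u,\cdot)$ is minimal. Consequently $F_i^*\in\cF_1$, $G_i^*\in\cG_i$, and
\begin{equation}\label{saddle}
\max_{F\in\cF_1}\E_F\lambda_i=\E_{F_i^*}\lambda_i=1,\qquad
\min_{G\in\cG_i}\E_G\ln\lambda_i=R_i .
\end{equation}

\emph{Part (i).} Form $\Lambda_i$ from $\lambda_i$ as in Claim~\ref{cl:tensor}, and let $V=\sum_iw_i\Lambda_i$. By that claim and \eqref{saddle}, every general attack has $\E_PV\le1$. Using $V\ge w_i\Lambda_i$ under outcome $i$, we also get
\[
\E_Q\ln V\ge\sum_iw_i\big[\ln w_i+N(a\Delta+R_i)\big]=NR-h(P_s).
\]
The lower bound follows from \eqref{DV}.

For the upper bound, put $\bar F_i=p^{\otimes a}\otimes F_i^*$ and $\bar G_i=q^{\otimes a}\otimes G_i^*$, so that $D(\bar G_i\|\bar F_i)=a\Delta+R_i$. Since $G_i^*\in\cG_i$, the attacker can produce $Q=\sum_iw_i\bar G_i^{\otimes N}$. Under $\cH_1$ and a successful DSA, let \emph{strategy $i$} draw the strings $z_j$ of the malicious devices independently from $(F_i^*-(1-\alpha)p)/\alpha$. It produces $\bar F_i^{\otimes N}$. Choosing strategy $i$ with probability $w_i$, and acting arbitrarily after a failed DSA, gives
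\begin{equation}\label{Plow}
P\ge w_1\sum_iw_i\bar F_i^{\otimes N}.
\end{equation}
Now apply \eqref{mix}.

\emph{Part (ii).} The condition on $\beta$ says that $\tau_1<1$. We have $T_1\ge1$, because $\lambda_1$ is a ratio of PMFs. Since $m\ge1$ and $p\ne q$, the ratio $\ell(u)$ takes at least two values.

\begin{claim}\label{cl:strict}
Let $R_i'=\min\{D(G\|F):G\in\cG_i,\ F\in\cF_2\}$. Then $R_i'>R_i$ for $i=1,2$. Moreover, $G_1^*\ne G_2^*$ and $\lambda_1\ne\lambda_2$.
\end{claim}
\begin{IEEEproof}
Suppose that $G\in\cG_i$ and $F\in\cF_2$ satisfy $D(G\|F)\le R_i$. By \eqref{DV} with $V=\lambda_i$ and by \eqref{saddle}, we have $G=\lambda_iF$, and both $F$ and $G$ attain the extrema in \eqref{saddle}. In particular, $F-(1-\alpha)p$ is supported on $\{\lambda_i=T_i\}$.

If $i=2$, sum $G=\lambda_2F$ over $v$ and divide by $q(u)$. For every $u$, this gives
\[
1=(1-\alpha)\sum_vp(v)\min\Big\{\max\{\ell(v),\tau_2\},\frac{T_2}{\ell(u)}\Big\}+\frac{\alpha T_2}{\ell(u)} .
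\]
The right side decreases strictly in $\ell(u)$, which is a contradiction.

If $i=1$, then $G-(1-\alpha)q$ is supported where $\lambda_1=\tau_1<T_1$. Hence $F=(1-\alpha)q/T_1$ on $\{\lambda_1=T_1\}=\{\ell\ge T_1\}$, and $F=(1-\alpha)p$ elsewhere. Since the $u$-marginal of $F$ is $p(u)$,
\[
\sum_vp(v)[\ell(u)\ell(v)/T_1-1]^+=\beta\quad\text{for every }u .
\]
The left side increases strictly in $\ell(u)$ where it is positive, which is again a contradiction.

If $G_1^*=G_2^*$, then $G_1^*$ has $u$-marginal $q(u)$. This means that $\sum_vp(v)[\tau_1/\ell(u)-\ell(v)]^+=\beta$ for every $u$, which strict monotonicity also excludes. If $\lambda_1=\lambda_2$, then $g_2\ge\lambda_1\ge\tau_1$ and $g_2\ge\ell$, so $g_2\ge g_1$. By \eqref{levels}, $g_1=g_2$, and thus $G_1^*=G_2^*$, which was just excluded.
\end{IEEEproof}

For the lower bound, let $(G_i',F_i')$ attain $R_i'$, and put $\lambda_i'=G_i'/F_i'$. First-order optimality over the convex sets $\cF_2$ and $\cG_i$ gives
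\[
\max_{F\in\cF_2}\E_F\lambda_i'=1,\qquad\min_{G\in\cG_i}\E_G\ln\lambda_i'=R_i' .
\]
Form $\Lambda_i'$ from $\lambda_i'$, fix $0<\eta<\min_i(R_i'-R_i)$, and let
\[
V=\sum_iw_i\min\{\Lambda_i,e^{-N\eta}\Lambda_i'\}.
\]
Bound each minimum by its first entry under outcome 1 and by its second entry under outcome 2. Claim~\ref{cl:tensor} then gives $\E_PV\le w_1+w_2e^{-N\eta}$. Let $S_i$ and $S_i'$ be the sums that the claim provides for $\lambda_i$ and $\lambda_i'$ under outcome $i$. Then
\[
\E[\ln V\mid\cH_0,i]\ge\ln w_i+\E S_i-\E[S_i-S_i'+N\eta]^+ .
\]
The variable $S_i-S_i'+N\eta$ is a sum of $N$ bounded i.i.d.\ terms with negative mean, and its law does not depend on the attack. Its expected positive part is exponentially small by Hoeffding's inequality \cite{Hoeff}. Hence \eqref{DV} yields
\[
\DT\ge NR-h(P_s)-\ln w_1-O(e^{-\kappa N})=NR+w_2\ln(w_2/w_1)-O(e^{-\kappa N}).
\]

For the upper bound, keep $Q=\sum_iw_i\bar G_i^{\otimes N}$, but choose between strategies 1 and 2 after looking at the honest data. Let $W_j=z_j$ if device $j$ is honest, and let $W_j=*$ otherwise. Let $M_i(W,U)$ be the joint PMF under $\cH_1$, a successful DSA, and strategy $i$. Then $\Lambda_i(U)M_i(W,U)$ is a PMF with the same conditional law of $W$ given $U$. Its $U$-marginal is $\bar G_i^{\otimes N}$, and its $W$-marginal is $\nu_i^{\otimes N}$, where
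\[
\nu_i(*)=\alpha T_i,\qquad \nu_i(z)=(1-\alpha)p(z)\lambda_i(z).
\]
Use strategy $i$ with probability $\phi_i(W)=\nu_i^{\otimes N}(W)/(\nu_1^{\otimes N}(W)+\nu_2^{\otimes N}(W))$. This is a general attack, and for each $i$,
\[
P(U)\ge w_1\bar F_i^{\otimes N}(U)\sum_WM_i(W|U)\phi_i(W).
\]
Jensen's inequality and $\ln(1+t)\le\sqrt t$ give
\begin{align*}
\E_{\bar G_i^{\otimes N}}\ln\frac{w_1\bar F_i^{\otimes N}}{P}
&\le\E_{\nu_i^{\otimes N}}\ln\frac1{\phi_i}\le\Big(\sum\sqrt{\nu_1\nu_2}\Big)^N,\\
\E_{\bar G_i^{\otimes N}}\ln\frac{Q}{w_i\bar G_i^{\otimes N}}
&\le\sqrt{\frac{1-w_i}{w_i}}\Big(\sum\sqrt{G_1^*G_2^*}\Big)^N .
\end{align*}
By Claim~\ref{cl:strict}, both sums on the right are less than one. The two left sides, added to $N(a\Delta+R_i)+\ln(w_i/w_1)$, equal $\E_{\bar G_i^{\otimes N}}\ln(Q/P)$. Averaging with weights $w_i$ gives $D(Q\|P)\le NR+w_2\ln(w_2/w_1)+O(e^{-\kappa N})$, after decreasing $\kappa$ if needed. \hfill$\blacksquare$

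\section{Proof of Theorem \ref{th:loss}}\label{ap:loss}
\emph{Part (i).} Keep a general attack under $\cH_1$ that satisfies \eqref{Plow}. We use the extra freedom in \eqref{JZcon} to move $Q$ toward $P$.

Fix $i$, and let $e$ be the status of a device. Consider three PMFs of $(e,r)$, each with probability $\alpha$ of malicious status:
\begin{itemize}
\item $\mu_0$ is the law under $\cH_0$, outcome $i$, and the attack that produces $\bar G_i$;
\item $\mu_1$ is the law under $\cH_1$, a successful DSA, and strategy $i$, so that $r\sim\bar F_i$;
\item $\mu_2$ is the law under $\cH_0$ and outcome $i$ when the falsifiable symbols are independent and uniform.
\end{itemize}
For small $t>0$, let $\mu=(1-t-t^{3/2})\mu_0+t\mu_1+t^{3/2}\mu_2$. By convexity, its record marginal $\mu_r$ satisfies
\begin{equation}\label{gain}
D(\mu_r\|\bar F_i)\le(1-t)(a\Delta+R_i)+O(t^{3/2}).
\end{equation}

Let $Z$ consist of $e$ and the symbols of $r$ that are protected under outcome $i$. It has the same positive PMF $\Gamma$ under $\mu_0$ and $\mu_2$. Its PMF $\mu_Z$ under $\mu$ is therefore $\Gamma+O(t)$, and $D(\mu_Z\|\Gamma)=O(t^2)$. Regard $\Gamma$ also as a function of $(e,r)$. Concavity of conditional entropy gives
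\[
\E_\mu\ln\frac{\mu}{\Gamma}=D(\mu_Z\|\Gamma)-H_\mu(r|Z)\le O(t^2)-t^{3/2}\alpha(L-c_i)\ln K .
\]
This is negative for all small $t$. For such a fixed $t$, the law of large numbers shows that $\min\{\mu^{\otimes N},\Gamma^{\otimes N}\}$ has mass $1-o(1)$.

On each vector of statuses, the mass of this minimum is at most the probability of the vector, while the mass of $\Gamma^{\otimes N}$ is at least that probability. So there is a PMF $\tilde\mu$ with the correct status marginal and
\[
\min\{\mu^{\otimes N},\Gamma^{\otimes N}\}\le\tilde\mu\le\Gamma^{\otimes N}.
\]
The functions $Y_{(i,\cA)}=\tilde\mu/\Gamma^{\otimes N}$ satisfy \eqref{JZcon}.

The $U$-marginal $Q_i$ of $\tilde\mu$ is within total variation distance $o(1)$ of $\mu_r^{\otimes N}$. By Fano's inequality applied to a maximal coupling, their entropies differ by $o(N)$. Since $|\ln\bar F_i^{\otimes N}|=O(N)$, it follows that
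\[
D(Q_i\|\bar F_i^{\otimes N})=ND(\mu_r\|\bar F_i)+o(N).
\]
Now \eqref{mix} and \eqref{gain} give $\limsup\DJZ/N\le(1-t)R+O(t^{3/2})$. This is less than $R$ for small $t$.

\emph{Part (ii).} Fix $\cA\ne\emptyset$, and let $\omega=(2,\cA)$ and $M=K^{n|\cA|}\ge2$. The functions $\bar p(U)=p(U_\omega)$ and $\bar q(U)=q(U_\omega)$ both have mass $M$, and $\nu(U)=\rho(U_\omega)/M$ is a PMF. Let $\nu'=\min\{\nu,\bar p,\bar q\}$ have mass $1-\varepsilon_\cA$, and put $\theta=\varepsilon_\cA/(M-1+\varepsilon_\cA)$. Then
\[
P_\cA=(1-\theta)\nu'+\theta\bar p\le\bar p,\qquad Q_\cA=(1-\theta)\nu'+\theta\bar q\le\bar q
\]
are PMFs. Outcome 1 protects no more symbols than outcome 2, so \eqref{JZcon} allows these PMFs as the laws of $U$ given $\cA$ under both outcomes. By the log-sum inequality,
\[
D(Q_\cA\|P_\cA)\le\theta MNL\Delta\le2\varepsilon_\cA NL\Delta .
\]
For $\cA=\emptyset$ the divergence is $NL\Delta$, and we set $\varepsilon_\emptyset=0$. Joint convexity yields
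\[
\DJZ\le NL\Delta\big[(1-\alpha)^N+2\E\varepsilon_\cA\big].
\]

We have $\varepsilon_\cA\le\nu\{\nu>\bar p\}+\nu\{\nu>\bar q\}$. When $\cA$ is random and $U\sim\nu$, the variable $\ln(\nu/\bar p)$ is a sum of $N$ bounded i.i.d.\ terms. Their mean is $(L-\alpha n)D(\rho\|p)-\alpha n\ln K$, which is negative by \eqref{collapse}. The same holds with $q$ in place of $p$. Hoeffding's inequality shows that $\E\varepsilon_\cA$ is exponentially small. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:explicit}}\label{ap:explicit}
\emph{Part (i).} Let $x$ and $y$ be the two point masses, and put $V=Q^y/P^x$. Fix all records except one. As a function of the remaining record $r$, the probability $P^x$ is proportional to a convex combination of $F_1^x(r)$ and $F_2^x(r)$. The analogous statement holds for $Q^y$. Thus
\[
V\propto\ell(r)\frac{1+A_0(r)}{1+A_1(r)},\qquad
0\le A_0\le\frac{\beta}{q(k_-)^{L-a}},\qquad 0\le A_1\le\frac{\beta}{p(k_+)^{L-a}} .
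\]
The ratio of any two values of $(1+A_0)/(1+A_1)$ is at most the left side of \eqref{small}. Hence changing a symbol to $k_+$ never decreases $V$, and changing it to $k_-$ never increases $V$. Every general attack therefore has
\[
\E_PV\le\E_{P^x}V=1,\qquad \E_Q\ln V\ge\E_{Q^y}\ln V=D_0(x,y).
\]
By \eqref{DV}, $\DT\ge D_0(x,y)\ge D^*$. Lemma~\ref{lem} gives equality throughout.

\emph{Part (ii), upper bound.} Take $x=q$, so that $F_1^q(r)=\alpha p(o)q(z)+(1-\alpha)p(r)$. If $y=q$, then $G_i^q(r)=q(r)$, and $D(G_i^q\|F_1^q)\le a\Delta+\ln(1/\alpha)$. If $y=p$, pair the honest term of each PMF with the malicious term of the other. The log-sum inequality gives
\[
D(G_i^p\|F_1^q)\le(1-\alpha)\big(a\Delta-\ln\beta\big)+\alpha\big(c_i\Delta+\ln\beta\big).
\]
Applying \eqref{mix} with $\tilde P_1=\tilde P_2=(F_1^q)^{\otimes N}$ proves the upper bound.

\emph{Part (ii), lower bound.} Fix $x$ and $y$, and put $\eta=2e^{-n\gamma^2/50}$. The first $a$ blocks alone give $D^*\ge Na\Delta\ge N(J-\ln(1/\alpha))$. If $\eta>1/2$, this proves the bound for any $C\ge4\ln(1/\alpha)$. So assume that $\eta\le1/2$.

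We construct positive functions $f_1,f_2$ of $z$ such that, for all $i,i'\in\{1,2\}$,
\begin{equation}\label{goal}
\E_{F_{i'}^x}f_i\le1+O(\eta),\qquad\sum_iw_i\E_{G_i^y}\ln f_i\ge J-a\Delta-O(n\eta).
\end{equation}
The implied constants will depend only on $p$, $q$, $\alpha$, and $m$. The lower bound then follows from \eqref{DV} with $V=\sum_iw_i\prod_j\ell(o_j)f_i(z_j)$, as in Appendix~\ref{ap:closed}.

Let $\cK_+=\{k:q(k)>p(k)\}$. For a PMF $\rho$, write $\bar\rho=(\rho(\cK_+)-p(\cK_+))/\gamma$, so that $\bar p=0$ and $\bar q=1$. Let $\xi$ be this quantity for the empirical PMF of $v$. If $v$ is i.i.d.\ from $\rho$, Hoeffding's inequality gives $\Pr\{|\xi-\bar\rho|\ge0.1\}\le\eta$. Given the status of the device, $v$ is i.i.d.\ from one of $p,q,x,y$. There are four cases.

\emph{Case 1: $|\bar x-1|\ge0.2$.} The event $A=\{|\xi-1|<0.1\}$ has $F_{i'}^x(A)\le\eta$ and $G_i^y(A)\ge\alpha_0/2$, where $\alpha_0=\min\{\alpha,1-\alpha\}$. Let $f_i=\alpha^{-2/\alpha_0}$ on $A$, and let $f_i=1$ elsewhere. Then $\E_{F_{i'}^x}f_i\le1+O(\eta)$ and $\E_{G_i^y}\ln f_i\ge\ln(1/\alpha)$.

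\emph{Case 2: $|\bar x-1|<0.2$, $|\bar y|\ge0.4$, and $|\bar y-1|\ge0.4$.} The argument of Case 1 applies with $A=\{|\xi-\bar y|<0.1\}$.

\emph{Case 3: $|\bar x-1|<0.2$ and $|\bar y-1|<0.4$.} The event $A=\{\xi>1/2\}$ has $F_{i'}^x(A)\le\alpha+\eta$ and $G_i^y(A)\ge1-\eta$. Let $f_i=1/\alpha$ on $A$, and let $f_i=\eta$ elsewhere. Then $\E_{F_{i'}^x}f_i\le1+\eta/\alpha+\eta$ and
\[
\E_{G_i^y}\ln f_i\ge(1-\eta)\ln(1/\alpha)-\eta\ln(1/\eta)=\ln(1/\alpha)-O(n\eta).
\]

\emph{Case 4: $|\bar x-1|<0.2$ and $|\bar y|<0.4$.} On $A=\{\xi>1/2\}$, let $f_1=f_2=1/\beta$. Elsewhere, let $f_1=\beta$ and $f_2=\beta\ell(u)$. These functions and their logarithms are bounded in terms of $p,q,\alpha,m$. Under $\cH_1$, an honest record lies outside $A$ and a malicious record lies in $A$, except with probability at most $\eta$. Under $\cH_0$ the roles are exchanged. Since $\E_p\ell(u)=1$ and $\E_q\ln\ell(u)=m\Delta$,
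\begin{align*}
\E_{F_{i'}^x}f_i&\le(1-\alpha)\beta+\alpha/\beta+O(\eta)=1+O(\eta),\\
\sum_iw_i\E_{G_i^y}\ln f_i&\ge(1-2\alpha)\ln(1/\beta)+w_2\alpha m\Delta-O(\eta).
\end{align*}
Thus \eqref{goal} holds in every case. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:alg}}\label{ap:alg}
We write $\poly$ for a quantity bounded by a polynomial in $N$, $L$, $B$, and the input length. The polynomial may depend on $K$. Two published results are used.
\begin{itemize}
\item \cite[Theorem 8.2]{Tref}: Let a function be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then its Chebyshev interpolant of degree $k$ has error at most $4M\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.
\item \cite{Ren}: In a fixed number of real variables, the solvability of a system of polynomial equations and inequalities with rational coefficients can be decided in time polynomial in their number, degree, and bit length.
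\end{itemize}

The formulas for $P^x$, $Q^y$, and $D_0$ make sense for all nonnegative vectors $x$ and $y$. Each $P^x(U)$ and $Q^y(U)$ is a polynomial of degree at most $NL$ with nonnegative coefficients whose sum is at most one. The term with no malicious device is at least $e^{-S_0}$, for an integer $S_0=\poly$. On $[0,1]^{2K}$, these polynomials therefore lie in $[e^{-S_0},1]$ and have partial derivatives at most $NL$. It follows that the partial derivatives of $D_0$ are bounded there by $K^{NL}NLe^{S_0}=2^{\poly}$.

Choose a rational $\sigma=2^{-\poly}\le1/K$ so that moving every coordinate by at most $K\sigma$ within $[0,1]^{2K}$ changes $D_0$ by at most $\epsilon/8$. Replacing each entry $t$ of $x$ and $y$ by $(1-K\sigma)t+\sigma$ shows that
\begin{equation}\label{trunc}
\min_\Sigma D_0\le D^*+\epsilon/8 .
\end{equation}

\begin{claim}\label{cl:eval}
For rational $x,y\in[0,2]^K$ of bit length $\poly$, and for any $B'=\poly$, the value $D_0(x,y)$ can be computed to within $2^{-B'}$ in time $\poly$.
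\end{claim}
\begin{IEEEproof}
Let $G=G_i^y$. It suffices to compute $\sum_UG^{\otimes N}(U)\ln P^x(U)$, since the sum with $\ln Q^y$ is treated identically. Put $\varphi=\ln(F_2^x/F_1^x)$ and $\psi(t)=\ln(w_1+w_2e^t)$. Then
\begin{equation}\label{split}
\ln P^x(U)=\sum_j\ln F_1^x(r_j)+\psi\Big(\sum_j\varphi(r_j)\Big),
\end{equation}
and $|\sum_j\varphi(r_j)|\le S$ for a positive integer $S=\poly$.

If $|\operatorname{Im}t|\le1$, then $\operatorname{Re}(w_1+w_2e^t)\ge\cos(1)\,(w_1+w_2e^{\operatorname{Re}t})>0$. So $\psi$ is holomorphic on this strip, and $|\psi(t)|\le|\operatorname{Re}t|+2$ there. Apply the first cited result to $\psi(St)$ with $\varrho=1+1/S$ and $M=2S+2$. The measure $G^{\otimes N}$ has mass at most $(2K)^{NL}$. Hence $\psi$ can be replaced by a polynomial of degree $\poly$, with total error at most $2^{-B'-2}$. Its Chebyshev coefficients are $O(S)$, so its monomial coefficients are at most $2^{\poly}$ in magnitude.

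It remains to compute the moments $\sum_UG^{\otimes N}(U)(\sum_j\varphi(r_j))^k$ for $k\le\poly$. Each is $k!$ times the coefficient of $t^k$ in
\[
\Big(\sum_rG(r)e^{t\varphi(r)}\Big)^N .
\]
The values $G(r)$ and $\varphi(r)$ depend only on the symbol counts of $o$, $u$, and $v$. The inner sum thus reduces to at most $(L+1)^{3K}$ terms with multinomial weights. Its $N$-th power is obtained by multiplying truncated power series. The first sum in \eqref{split} is handled in the same way, with $k=1$ and $\ln F_1^x$ in place of $\varphi$.

This calculation consists of $\poly$ additions and multiplications of numbers of magnitude at most $2^{\poly}$. Its inputs are rationals and values of elementary functions, which can be computed to $\poly$ bits in time $\poly$. Each operation amplifies absolute errors by at most $2^{\poly}$, so $\poly$ bits of working precision suffice.
\end{IEEEproof}

\begin{claim}\label{cl:box}
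For some $d=\poly$, Step 3 produces on each box, in time $\poly$, a rational polynomial that differs from $D_0$ by at most $\epsilon/8$ on that box.
\end{claim}
\begin{IEEEproof}
Let $(t_1,\dots,t_{2K})\in(0,1]^{2K}$ be the center of the box. Write the coordinates of $(x,y)$ as $t_k(1+\zeta_k/(2NL))$. For complex $|\zeta_k|\le1$, a monomial of degree at most $NL$ changes from its central value by a relative amount at most $e^{1/2}-1<2/3$. Since their coefficients are nonnegative, the same holds for every $P^x(U)$ and $Q^y(U)$. Hence $D_0$ is holomorphic on this polydisc and is bounded there by $M=2K^{NL}(S_0+3)$. By Cauchy's estimates, all its Taylor coefficients in $\zeta$ have magnitude at most $M$.

The box is the set of real $\zeta$ with $|\zeta_k|\le\theta=2^{-2K-1}$. On it, truncating the Taylor series at degree $d$ in each variable causes an error of at most
\[
2KM\theta^{d+1}(1-\theta)^{-2K}\le M\theta^d .
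\]
For $d+1$ equispaced nodes, the $j$-th Lagrange basis polynomial is bounded on their interval by $\binom dj$. Tensor interpolation on the box therefore has norm at most $2^{2Kd}$, and it reproduces the truncated series. By Claim~\ref{cl:eval}, we can compute rational nodal values with error at most $M\theta^d$. Their interpolant differs from $D_0$ by at most
\[
(1+2\cdot2^{2Kd})M\theta^d\le3M2^{-d}.
\]
It suffices to take $d=\lceil\log_2(24M/\epsilon)\rceil=\poly$.
\end{IEEEproof}

There are $O(\delta^{-1}\ln(2/\sigma))$ choices for each coordinate of a center, so the number of boxes is $\poly$. For each box, the second cited result decides in time $\poly$ whether its polynomial is at most a given rational number somewhere on the part of the box in $\Sigma$. Since $\mu\in[-1,S_0+1]$, Step 4 needs $\poly$ such decisions.

For Step 5, take a box for which the threshold $\hat\mu+\epsilon/8$ is feasible. Starting from $[0,1]^{2K}$, bisect the coordinates while preserving feasibility, until all sides have length at most $\sigma$. Take the lower endpoints for the first $K-1$ entries of $\hat x$ and of $\hat y$, and choose the last entries to make the sums equal to one. The results are PMFs within $K\sigma$ of a feasible point in every coordinate. The total time is $\poly$.

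Finally, \eqref{trunc} and Claim~\ref{cl:box} give $D^*\ge\mu-\epsilon/4\ge\hat D$. Claim~\ref{cl:box} and the choice of $\sigma$ give $D_0(\hat x,\hat y)\le\hat\mu+3\epsilon/8\le\hat D+\epsilon$. \hfill$\blacksquare$

\end{document}
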